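# ASYMPTOTIC MULTIPLIERS IN SEPARABLE BANACH SPACE: THE CONVEX FEASIBLE SETS FOR WHICH SEQUENCES SUFFICE

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Consider the program

$$\text{Maximize }\{f(x)\mid g(x)\in A_Y\},\tag{1.1}$$

where $X,Y$ are real Banach spaces, $f:X\to\mathbb R$ and $g:X\to Y$ are Fréchet differentiable, and $A_Y$ is convex. Let $S=g^{-1}(A_Y)$ and $\bar x\in S$. Write $LC$ for the local (tangent) cone and $LP$ for its polar, and put

$$P=LP(S,\bar x),\qquad M=\{y^*\circ g'(\bar x)\mid y^*\in LP(A_Y,g(\bar x))\}.$$

Varaiya [1] showed that $f'(\bar x)\in P$ at a solution. Under the weak constraint qualification of Arrow, Hurwicz and Uzawa [2], imposed at all feasible points, he proved

$$P=\overline M.\tag{1.2}$$

The topology in (1.2) is not named in [1]. The proof separates with vectors of $X$, so it gives the weak\* closure, and hence only a net of approximate multipliers.

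We determine how far (1.2) can be improved at each point $\bar x$ of each closed convex set $S$ in a separable space $X$. We ask what is true of all pairs $(g,A_Y)$ that describe $S$ and satisfy Varaiya's hypothesis. Let $L=LC(S,\bar x)$, and let $L^{**}$ be its weak\* closure in $X^{**}$. The main result is a dichotomy.

- If $X^{**}=X+L^{**}$, weak\* convergent sequences always suffice in (1.2).
- Otherwise no fixed countable number of repeated sequential limits suffices, even for one prescribed nonzero linear objective maximized at $\bar x$. Every countable successor ordinal is the exact number of repetitions needed by some description of $S$. The examples have cubic $g$ and satisfy the Kuhn–Tucker qualification at every feasible point.

Two more elementary criteria say when the norm closure always suffices and when the closure can always be omitted.

Asymptotic multiplier rules were studied by Zlobec [3], and the failure of exact ones by Kurcyusz [4]. Rules with norm convergent sequences are known in reflexive spaces [5, 6], and Example 3.6 of [6] shows that norm convergence can fail in $\ell_1$.

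The closest work concerns repeated weak\* sequential closures, which go back to Banach and Mazurkiewicz. Ostrovskii [7] found weak\* dense subspaces of every countable successor order in the dual of any separable non-quasi-reflexive space. This gives the required cones when $L$ is a subspace and $X/L$ is not quasi-reflexive. Following [8] and Silber [9], he showed in [10] that every nonreflexive dual contains some convex set of each such order. There the closure of the set is a by-product of the construction. Here the closure $P$ is prescribed, and nonreflexivity is no longer the deciding condition. We borrow from [10] the forests and the idea of weighting a node by its parent. That construction rests on a weak\* null sequence which is not weakly null, and our cones need not contain one (Remark 2.2).

Sec. II gives the criteria for cones in $X^*$. Sec. III identifies the cones $M$ that the constraint qualification allows. Sec. IV contains the construction, the classification and examples.

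## II. PRELIMINARY RESULTS

Except in Remark 4.2, $X$ is separable. Let $B$ be the closed unit ball of $X^*$. Fix a dense sequence $(z_j)_{j\ge1}$ in the unit ball of $X$ and put

$$|v|=\sum_j2^{-j}|\langle v,z_j\rangle|\le\|v\|,\qquad v\in X^*.$$

This norm metrizes the weak\* topology on bounded sets. A sequence converges weak\* if and only if it is bounded and converges in $|\cdot|$. In this section $P$ is any weak\* closed convex cone in $X^*$.

**Def. 2.1** For $D\subseteq X^*$ let $D^{(0)}=D$, let $D^{(\beta+1)}$ be the set of weak\* limits of sequences in $D^{(\beta)}$, and take unions at limit ordinals. The *order* of a convex set $D$ is the least $\beta$ for which $D^{(\beta)}$ is the weak\* closure of $D$.

If $D$ is a convex cone, so is every $D^{(\beta)}$.

**Def. 2.2** A cone is *compactly generated* if it equals $\mathbb R_+\Omega$ for some weak\* compact convex set $\Omega$ containing $0$.

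**Remark 2.1** (a) Let $Q_i$ be nonempty weak\* compact convex sets with $\sum_i\sup_{v\in Q_i}\|v\|<\infty$. Then

$$\Omega=\Big\{\sum_i\theta_iv_i\ \Big|\ 0\le\theta_i\le1,\ v_i\in Q_i\Big\}$$

is convex and contains $0$. It is weak\* compact, being a continuous image of a compact product.

(b) Every norm closed convex cone $H$ has a weak\* dense subcone $\mathbb R_+\Omega$ with $\Omega$ convex and norm compact. Take $Q_i=\{2^{-i}c_i\}$, where $(c_i)$ is weak\* dense in $H\cap B$.

**Def. 2.3** A vector $x\in X$ is a *minorant* of $u\in X^{**}$ if $\langle c,x\rangle\le u(c)$ for all $c\in P$. We consider two properties of $P$.

- (MP) Every $u\in X^{**}$ has a minorant.
- (MP+) Every $u\in X^{**}$ that is positive somewhere on $P$ has a minorant that is positive somewhere on $P$.

If $P$ is the polar of a closed convex cone $L$, the bipolar theorem gives $L^{**}=\{u\mid u\le0\text{ on }P\}$. Thus (MP) says that $X^{**}=X+L^{**}$.

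**Lemma 2.1** Suppose there is $\kappa\ge0$ such that

$$\limsup_k u(c_k)\le\kappa\|u\|\,\|c\|\tag{2.1}$$

whenever $u\in X^{**}$, $c_k\in P$ and $c_k\to c$ weak\*. Let $D\subseteq P$ be a convex cone. Then $D^{(1)}$ is weak\* closed, and each point of $D^{(1)}\cap B$ is the weak\* limit of a sequence in $D\cap(\kappa+1)B$.

**Proof** Let $c_k\in D$ converge weak\* to $c\in B$. For each $n$, the convex hull of $\{c_k\mid k\ge n\}$ meets $(\kappa+1)B$. Otherwise separation would give $u$ of norm one with $u(c_k)\ge\kappa+1$ for all $k\ge n$, contrary to (2.1). Points chosen from these intersections converge weak\* to $c$. Hence

$$D^{(1)}\cap B=B\cap\overline{D\cap(\kappa+1)B}^{\,w^*},$$

where the inclusion $\supseteq$ follows from metrizability. The Krein–Šmulian theorem [11] now shows that the convex cone $D^{(1)}$ is weak\* closed. Q.E.D.

For $u\in X^{**}$ define

$$p(u)=\sup\Big\{\limsup_ku(c_k)\ \Big|\ c_k\in P,\ c_k\to c\text{ weak}^*,\ \|c\|\le1\Big\}.$$

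**Lemma 2.2** The following are equivalent: (i) (MP); (ii) $p$ is finite everywhere; (iii) (2.1) holds for some $\kappa$.

**Proof** (i)⇒(ii). If $x$ is a minorant of $-u$, then $u(c_k)\le-\langle c_k,x\rangle$, so $p(u)\le\|x\|$.

(ii)⇒(iii). The function $p$ is a supremum of continuous sublinear functions. Since it is finite on a Banach space, Baire's theorem gives $p(u)\le\kappa\|u\|$ for some $\kappa$. Scaling the sequence gives (2.1). When $c=0$, let the scale factor tend to infinity.

(iii)⇒(i). The cone $P\times\mathbb R\subseteq(X\times\mathbb R)^*$ also satisfies (iii). Fix $u$ and let $\Gamma=\{(c,u(c))\mid c\in P\}$. By Lemma 2.1, $\Gamma^{(1)}$ is a weak\* closed convex cone. By (2.1) applied to $-u$, it omits $(0,-1)$. Separation gives $x\in X$ and $\tau>0$ with $\langle c,x\rangle-\tau u(c)\le0$ on $P$. Thus $x/\tau$ is a minorant of $u$. Q.E.D.

**Remark 2.2** By (2.1), property (MP) forces weak\* null sequences in $P$ to be weakly null. The converse is false. Let $X$ be the $\ell_2$-sum of copies of $\mathbb R\oplus_\infty c_0$, and let

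$$P=\{(t_n,a_n)_n\in X^*\mid\|a_n\|_1\le nt_n\text{ for all }n\}.$$

A weak\* null sequence in $P$ is bounded and norm null in each block, so it is weakly null. But in block $n$ we have $(1/n,e_k)\to(1/n,0)$ weak\*. Taking for $u$ the sum of the coordinates of $a_n$, we see that (2.1) would require $\kappa\ge n$.

**Lemma 2.3** Every compactly generated weak\* dense subcone of $P$ is norm dense in $P$ if and only if (MP+) holds.

**Proof** Assume (MP+), and let $D$ be a convex subcone that is not norm dense. Some $u$ is nonpositive on $D$ and positive somewhere on $P$. The minorant given by (MP+) has the same two properties, so $D$ is not weak\* dense.

For the converse, assume the density statement and let $u(c_0)>0$, $c_0\in P$. Suppose first that $u$ is negative somewhere on $P$. The cone $H=P\cap\{u\le0\}$ is norm closed and proper in $P$. By Remark 2.1(b) it cannot be weak\* dense. So some $x\in X$ is nonpositive on $H$ and positive somewhere on $P$.

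If $c,c'\in P$ and $u(c)>0>u(c')$, then $u(c)c'-u(c')c\in H$, whence

$$\langle c,x\rangle/u(c)\le\langle c',x\rangle/u(c').$$

The supremum $\lambda$ of the left side is therefore finite. It is positive by the choice of $x$, and $x/\lambda$ is the required minorant.

Now suppose $u\ge0$ on $P$. Then $-c_0\notin P$, so there is $x_0\in X$, nonnegative on $P$, with $0<\langle c_0,x_0\rangle<u(c_0)$. Either $x_0$ is a minorant of $u$, or the first case applies to $u-x_0$. Any minorant of $u-x_0$ is a minorant of $u$. Q.E.D.

**Lemma 2.4** Suppose $P$ is neither a subspace nor a ray. There are $w\in P\cap B$ and $v_0\in P\setminus\{0\}$ with

$$-w\notin P,\qquad v_0-\delta w\notin P\quad\text{for all }\delta>0.\tag{2.2}$$

Moreover, $P$ has a proper, norm dense, compactly generated subcone.

**Proof** Choose $w\in P\cap B$ with $-w\notin P$, and choose $c\in P\setminus\mathbb R_+w$. The set of $\tau\ge0$ with $c-\tau w\in P$ is closed and bounded. If $\tau_0$ is its maximum, $v_0=c-\tau_0w$ is nonzero and satisfies (2.2).

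The weak\* compact convex set $\{q+\tau w\mid q\in P,\ \|q\|^2\le\tau\le1\}$ generates the cone $\{0\}\cup(P+(0,\infty)w)$. This cone is norm dense in $P$ and omits $v_0$. Q.E.D.

## III. CONSTRAINT QUALIFICATION

We recall the notions of [1]. The cone $LC(A,x)$ consists of the limits of sequences $\lambda_k(x_k-x)$ with $\lambda_k\ge0$, $x_k\in A$ and $x_k\to x$. The functionals nonpositive on it form $LP(A,x)$. For convex $A$, $LC(A,x)$ is the closure of $\mathbb R_+(A-x)$.

**Def. 3.1** For $x\in S=g^{-1}(A_Y)$, let $AD(x)$ be the set of right derivatives at $0$ of arcs $[0,1]\to S$ starting at $x$. Let

$$L(x)=\{z\mid g'(x)z\in LC(A_Y,g(x))\}.$$

Condition KT requires $L(x)\subseteq AD(x)$ for every $x\in S$. The weaker condition W requires, for every $x\in S$, that $L(x)$ lie in the closed convex cone generated by $AD(x)$.

The arcs we construct are continuous, so it does not matter whether continuity is part of this definition.

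**Def. 3.2** A *qualified description* of $S$ is a triple $(Y,g,A_Y)$ with $g$ differentiable, $A_Y$ convex and $g^{-1}(A_Y)=S$, for which W holds. Its *multiplier cone* at $\bar x$ is the cone $M$ of Sec. I.

**Theorem 3.1** Let $\bar x\in S$ and $P=LP(S,\bar x)$.

(a) The multiplier cone of a qualified description is compactly generated and weak\* dense in $P$.

(b) Let $S$ be closed and convex. Every compactly generated weak\* dense subcone of $P$ is the multiplier cone of a qualified description. It can be arranged that KT holds, $Y$ is separable, $A_Y$ is a closed convex cone, and $g$ is a continuous polynomial of degree at most three.

**Proof** (a) Density is Theorem 3.1 of [1], that is, (1.2). The cone $M$ is generated by the image under $g'(\bar x)^*$ of the weak\* compact convex set $\{y^*\in LP(A_Y,g(\bar x))\mid\|y^*\|\le1\}$.

(b) Translate so that $\bar x=0$, and let the given cone be $\mathbb R_+\Omega$. Define $T:X\to C(\Omega)$ by $(Tx)(\omega)=-\langle\omega,x\rangle$. Choose $x_i^*\in B$ separating the points of $X$, and put $\varphi(x)=\sum_i2^{-i}\langle x_i^*,x\rangle^2$. Let $K\subseteq X\times\mathbb R$ be the closed convex cone generated by $S\times\{1\}$. Set

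$$Y=C(\Omega)\times X\times\mathbb R,\qquad A_Y=C(\Omega)_+\times K,$$

$$g(x)=(Tx,\ \varphi(x)x,\ \varphi(x)).$$

For $x\ne0$ we have $\varphi(x)>0$, so $\varphi(x)(x,1)\in K$ exactly when $x\in S$. Also $Tx\ge0$ on $S$, because $\Omega\subseteq P$. Thus $g^{-1}(A_Y)=S$.

At the origin, $g(0)=0$ and $g'(0)=(T,0,0)$. So $M$ consists of the integrals $\int_\Omega\omega\,d\mu(\omega)$ over finite measures $\mu\ge0$. Since $\Omega$ is compact and convex, $M=\mathbb R_+\Omega$. Weak\* density gives

$$L(0)=\{z\mid Tz\ge0\}=LC(S,0).$$

Let $x\in S\setminus\{0\}$ and $c\in LP(S,x)$. The functional

$$(\psi,z,\tau)\mapsto\langle c,z\rangle-\tau\langle c,x\rangle$$

is nonpositive on $A_Y$ and vanishes at $g(x)$. Its composition with $g'(x)$ is $\varphi(x)c$. Hence every such $c$ is nonpositive on $L(x)$, and $L(x)\subseteq LC(S,x)$.

It remains to show $LC(S,x)\subseteq AD(x)$ for all $x\in S$. Let $z\in LC(S,x)$. The sets $k(S-x)$ increase with $k$, so there are $s_k\in S$ with $k(s_k-x)\to z$. Take the arc with value $x$ at $0$ and $s_k$ at $1/k$, affine in between. It is continuous, lies in $S$, and has right derivative $z$ at $0$. Q.E.D.

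## IV. MAIN RESULTS

We first construct slowly converging subcones inside an arbitrary cone that lacks (MP).

**Theorem 4.1** Let $X$ be separable, and let $P\subseteq X^*$ be a weak\* closed convex cone without (MP). Let $\gamma\ge1$ be a countable ordinal, $N\ge6$, and $w\in P\cap B$. There is a compactly generated cone $D\subseteq P$ with the following properties.

(i) $D^{(\gamma)}$ is norm dense in $P$. It equals $P$ if $P$ is a subspace.

(ii) If $\gamma=\alpha+1$, then $|v|\le6\|v\|/N$ for all $v\in D^{(\alpha)}$.

(iii) If $-w\notin P$, then for each nonzero $v\in D^{(\gamma)}$ there is $\delta>0$ with $v-\delta w\in P$.

**Proof** (a) *The forest.* Define ranked forests $F_\eta$, for countable $\eta$, by recursion. Each has a sequence of roots. If $\eta$ is zero or a successor, all roots have rank $\eta$. If $\eta$ is a limit, their ranks are successors strictly increasing to $\eta$. A root of rank $0$ has no children, and the descendants of a root of rank $\zeta+1$ form a copy of $F_\zeta$.

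We use $F_\gamma$, with rank function $\rho$ and set of roots $R$. The leaves are the nodes of rank $0$. Every other node has infinitely many children, all of smaller rank. Moreover:

- (F1) If $\beta<\gamma$, all but finitely many roots have rank greater than $\beta$.
- (F2) If $\rho(t)>\beta+1$, all but finitely many children of $t$ have rank greater than $\beta$.

Number the nodes $1,2,\dots$ so that parents precede children. Write $s^-$ for the parent of $s\notin R$, and $\pi(t)$ for the finite path from a root to $t$, ends included. Put $m_t=2^tN$, so that $\sum_t1/m_t=1/N$.

(b) *The cone.* By Lemma 2.2 there is $u$ with $\|u\|=1$ and $p(u)=\infty$. For each non-leaf $t$, scaling and passing to a subsequence give $c_{t,k}\in P$ with

$$c_{t,k}\to c_t\text{ weak}^*,\qquad\|c_t\|\le2^{-t-1},\qquad u(c_{t,k})>m_t+1.$$

Thus $c_t\in P$ and $u(c_{t,k}-c_t)>m_t$. For leaves put $c_t=0$.

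We choose functionals $d_s$, for $s\notin R$, and vectors $x_s$ by recursion on $s$. If $s\notin R$, let $d_s=c_{s^-,k}-c_{s^-}$, with $k$ so large that

$$|d_s|\le2^{-s},\qquad|\langle d_s,x_j\rangle|\le2^{-s}\quad(j<s).\tag{4.1}$$

Then, whether or not $s$ is a root, apply Goldstine's theorem [11] to $u$ to find $x_s\in X$ with $\|x_s\|\le1$ and

$$\langle d_i,x_s\rangle\ge m_{i^-}\qquad(i\le s,\ i\notin R).\tag{4.2}$$

As $s$ runs through the children of a fixed node, the $d_s$ are bounded. By (4.1) they tend to $0$ weak\*.

The $d_s$ need not belong to $P$. We compensate by placing all the small vectors $c_t$ at the roots. For $n\in R$ let

$$a_n=2^{-n}w+\sum_{t:\ n\in\pi(t)}c_t,\qquad\text{so that }\|a_n\|\le2^{1-n}\le1.$$

For a node $t$ with root $n$, put

$$b_t=a_n+\sum_{s\in\pi(t)\setminus R}d_s.$$

The non-root nodes of a path have distinct parents. So the terms $-c_{s^-}$ cancel distinct terms of $a_n$, and

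$$b_t-2^{-n}w\in P.\tag{4.3}$$

Apply Remark 2.1(a) to the sets

$$Q_t=\frac{2^{-t}}{1+\|b_t\|}\big((P\cap B)+b_t\big),\qquad t\text{ a leaf},$$

and let $D=\mathbb R_+\Omega$. By (4.3), $D\subseteq P$.

(c) *Proof of (i).* For $q\in P\cap B$ we have $q+b_t\in D^{(\rho(t))}$, by induction on the rank. Indeed, this holds at leaves, and $q+b_s\to q+b_t$ weak\* along the children $s$ of $t$. Hence $(P\cap B)+a_n\subseteq D^{(\gamma)}$ for every root $n$. Since $\|a_n\|\to0$, the cone $D^{(\gamma)}$ is norm dense in $P$. If $P$ is a subspace, $(P\cap B)+a_n$ contains $P\cap\frac12B$ for large $n$, so $D^{(\gamma)}=P$.

(d) *Upper bounds for $D^{(\beta)}$.* Call a nonnegative function $\xi$ on the nodes a *$\beta$-flow* if $\sigma(\xi):=\sum_{n\in R}\xi_n$ is finite and

$$\xi_t\le\sum_{s^-=t}\xi_s\qquad\text{whenever }\rho(t)>\beta.$$

Let $E_\beta$ be the set of $v\in X^*$ for which some $\beta$-flow satisfies

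$$|v|\le3\sigma(\xi),\tag{4.4}$$

$$\langle v,x_j\rangle\ge\sum_{s\le j,\ s\notin R}m_{s^-}\xi_s-3\sigma(\xi)\quad\text{for all }j,\tag{4.5}$$

$$v-\Big(\sum_{n\in R}2^{-n}\xi_n\Big)w\in P.\tag{4.6}$$

The sets $E_\beta$ increase with $\beta$.

If $t$ is a leaf, the indicator of $\pi(t)$ is a $0$-flow with $\sigma=1$. By (4.1)–(4.3) it satisfies (4.4)–(4.6) for $v=q+b_t$, $q\in P\cap B$. Every element of $D$ is a norm convergent sum $\sum_t\lambda_t(q_t+b_t)$ over leaves, with $q_t\in P\cap B$, $\lambda_t\ge0$ and $\sum_t\lambda_t<\infty$. Summing the indicators with the same coefficients gives $D\subseteq E_0$.

Now let $v\in E_\beta$, with flow $\xi$. Letting $j\to\infty$ in (4.5) gives

$$\sum_{s\notin R}m_{s^-}\xi_s\le\|v\|+3\sigma(\xi).\tag{4.7}$$

By the flow inequality,

$$\xi_t\le\frac{\|v\|+3\sigma(\xi)}{m_t}\qquad\text{whenever }\rho(t)>\beta.\tag{4.8}$$

Sum (4.8) over the roots of rank greater than $\beta$. Since $3/N\le1/2$, we obtain

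$$\sigma(\xi)\le\frac{2\|v\|}N+2\sum_{n\in R,\ \rho(n)\le\beta}\xi_n.\tag{4.9}$$

(e) *Claim: let $\beta<\gamma$, and suppose that $\gamma$ is a successor or that $-w\notin P$. Then $(E_\beta)^{(1)}\subseteq E_{\beta+1}$.*

Let $v^k\in E_\beta$, with flows $\xi^k$, converge weak\* to $v$. The norms $\|v^k\|$ are bounded. We first bound the last sum in (4.9). If $\gamma$ is a successor, that sum is empty. If $-w\notin P$, it has finitely many terms by (F1), and each is bounded in $k$ because (4.6) gives

$$2^{-n}\xi_n^k\operatorname{dist}(-w,P)\le\|v^k\|.$$

So $\sigma(\xi^k)$ is bounded. Together with (4.7), this bounds each coordinate of $\xi^k$. Pass to a subsequence converging pointwise to some $\xi$.

By (4.8) there is a constant $\Lambda$ with $\xi_t^k\le\Lambda/m_t$ for all $k$ and all $t$ of rank greater than $\beta$. Dominated convergence therefore gives

$$\sum_{t\in I}\xi^k_t\to\sum_{t\in I}\xi_t$$

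for each set $I$ with only finitely many nodes of rank at most $\beta$. By (F1) this applies to $I=R$. By (F2) it applies to the children of any node of rank greater than $\beta+1$. Thus $\xi$ is a $(\beta+1)$-flow and $\sigma(\xi^k)\to\sigma(\xi)$. The coefficients of $w$ in (4.6) converge as well. Relations (4.4)–(4.6) now pass to the limit, which proves the claim.

(f) *Proof of (ii) and (iii).* Under either hypothesis, the claim and transfinite induction give $D^{(\beta)}\subseteq E_\beta$ for all $\beta\le\gamma$.

If $\gamma=\alpha+1$, no root has rank at most $\alpha$. Then (4.4) and (4.9), with $\beta=\alpha$, give (ii). If $v\in E_\gamma$ is nonzero, (4.4) forces $\sigma(\xi)>0$, and (4.6) gives (iii). Q.E.D.

We can now classify the possible improvements of (1.2).

**Theorem 4.2** Let $S$ be a closed convex subset of a separable Banach space $X$. Let $\bar x\in S$ and $P=LP(S,\bar x)$. Let $M$ range over the multiplier cones at $\bar x$ of all qualified descriptions of $S$.

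(a) Every $M$ equals $P$ if and only if $P$ is a ray or a finite-dimensional subspace.

(b) Every $M$ is norm dense in $P$ if and only if $P$ has (MP+).

(c) Every $M$ satisfies $M^{(1)}=P$ if and only if $P$ has (MP), that is,

$$X^{**}=X+LC(S,\bar x)^{**}.$$

(d) Suppose (MP) fails, and let $\alpha$ be a countable ordinal. For each nonzero $v\in P$, some $M$ has $v\notin M^{(\alpha)}$. Also, some $M$ has order exactly $\alpha+1$.

All the counterexamples can be chosen with the additional properties in Theorem 3.1(b).

**Proof** By Theorem 3.1, the cones $M$ are exactly the compactly generated weak\* dense subcones of $P$.

(a) A ray or a finite-dimensional subspace has no proper dense convex subcone. If $P$ is an infinite-dimensional subspace, the cone of Remark 2.1(b) is norm $\sigma$-compact, so it is proper by Baire's theorem. Lemma 2.4 covers the remaining cases.

(b) This is Lemma 2.3.

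(c) Sufficiency follows from Lemmas 2.1 and 2.2. Necessity follows from (d).

(d) The cones of Theorem 4.1 are weak\* dense in $P$, since (i) gives $D^{(\gamma+1)}=P$. Given $v\ne0$, take $\gamma=\alpha+1$, $w=0$ and $N>6\|v\|/|v|$. By (ii), $v\notin D^{(\alpha)}$.

Since (MP) fails, $P$ is not finite-dimensional. If $P$ is a subspace, the cone just constructed has $D^{(\alpha+1)}=P$ by (i), so its order is $\alpha+1$. Otherwise Lemma 2.4 applies. For $\alpha=0$ it supplies a cone of order one. For $\alpha\ge1$, take $w,v_0$ as in (2.2) and apply Theorem 4.1 with $\gamma=\alpha$. By (iii), $v_0\notin D^{(\alpha)}$, while $D^{(\alpha+1)}=P$. Q.E.D.

Since $S$ is convex, each $v\in P$ is a linear objective maximized over $S$ at $\bar x$. So every failure in Theorem 4.2 occurs at a solution of a problem (1.1). The sufficiency statements do not use convexity of $S$. In particular, we have the following multiplier rule.

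**Corollary 4.1** Let $X$ be separable, let $\bar x$ solve (1.1), and suppose that W holds and that $LP(S,\bar x)$ has (MP). There are $y_k^*\in LP(A_Y,g(\bar x))$ with

$$y_k^*\circ g'(\bar x)\to f'(\bar x)\text{ weak}^*,\qquad\|y_k^*\circ g'(\bar x)\|\le(\kappa+1)\|f'(\bar x)\|,$$

where $\kappa$ depends only on $LP(S,\bar x)$.

**Proof** Theorem 2.1 of [1] gives $f'(\bar x)\in LP(S,\bar x)$. Apply Theorem 3.1(a) and Lemmas 2.1 and 2.2. Q.E.D.

The dichotomy also holds for each weak\* closed convex set, whether or not it is a cone.

**Corollary 4.2** Let $X$ be separable, and let $K\subseteq X^*$ be nonempty, convex and weak\* closed. If the weak\* closed cone generated by $K\times\{1\}$ has (MP), every weak\* dense convex subset $A$ of $K$ has $A^{(1)}=K$. Otherwise, for each $v\in K$ and each countable $\alpha$, some such $A$ has $v\notin A^{(\alpha)}$.

**Proof** In the first case apply Lemmas 2.1 and 2.2 to $\mathbb R_+(A\times\{1\})$, and divide by the last coordinate. In the second, Theorem 4.1 gives a weak\* dense convex subcone $D$ with $(v,1)\notin D^{(\alpha)}$. The set $A=\{c\mid(c,1)\in D\}$ is weak\* dense in $K$, again by division by the last coordinate. Since $A^{(\alpha)}\times\{1\}\subseteq D^{(\alpha)}$, we have $v\notin A^{(\alpha)}$. Q.E.D.

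**Remark 4.1** The criteria can be checked in the usual spaces, and the three conditions in (a)–(c) are distinct.

1. In a reflexive space (MP) and (MP+) always hold, with $x=u$. If the space is infinite-dimensional, $S=\{0\}$ satisfies (b) but not (a).

2. If $LC(S,\bar x)$ contains a ball of radius $\delta$ about $z$, then $\langle c,z\rangle\le-\delta\|c\|$ on $P$. So $\|u\|z/\delta$ is a minorant of $u$, and (MP) holds.

3. The nonnegative cone of $C[0,1]$, at $\bar x=0$, satisfies (c) by item 2. It fails (b). Indeed, $P$ consists of the nonpositive measures. Every minorant of $u(c)=-c(\{0\})$ is a nonnegative function, and so is nowhere positive on $P$.

4. The $\ell_2$-sum of copies of $C[0,1]$ is not reflexive, and its nonnegative cone has empty interior. Nevertheless (MP) holds at $0$. A minorant of $(u_n)$ is the sequence of constant functions $\|u_n\|$.

5. Let $S$ be the nonnegative cone of $L^1[0,1]$, and let $Z$ be the zero set of $\bar x$. If $Z$ is null, then $P=\{0\}$. Otherwise (d) applies. Take decreasing sets $Z_k\subseteq Z$ whose measures are positive and tend to zero. The functions $-1_{Z_k}\in P$ are weak\* null. Their convex combinations all have norm one, so they are not weakly null, and (2.1) fails.

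**Remark 4.2** The dichotomy for cones needs separability. In nonseparable spaces one defines $D^{(1)}$ by bounded nets [10]. Let $X=C_0[0,\omega_1)$, and let $P$ be the nonnegative measures in $X^*=\ell_1([0,\omega_1))$. The largest order of a weak\* dense convex subcone $D$ of $P$ is then exactly two.

For the upper bound, let $v\in P$ and let $U$ be a weak\* closed neighborhood of $v$. For each $\eta<\omega_1$ choose $c_\eta\in D\cap U$ with $c_\eta([0,\eta])\le\|v\|+1$. Uncountably many $c_\eta$ share a norm bound. A cluster point of these, as $\eta\to\omega_1$, lies in $D^{(1)}\cap U$ and has norm at most $\|v\|+1$. Hence $v\in D^{(2)}$.

For the lower bound, let $D$ be the convex cone generated by the point masses $\delta_\eta$, $\eta\ge1$, and the measures

$$\delta_0+\delta_1/n+n\delta_\eta,\qquad n\ge1,\ \eta\ge2.$$

It is weak\* dense in $P$, because $\delta_\eta\to0$ as $\eta\to\omega_1$. The Cauchy–Schwarz inequality gives $c(\{0\})^2\le c(\{1\})\|c\|$ on $D$, so $\delta_0\notin D^{(1)}$.
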